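# The Privacy–Robustness Trilemma Extends to Uniform Stability: Near-Tight Bounds for All Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Boudou, Le Bars, Gupta and Bellet showed that the uniform stability of one locally private, Byzantine-robust gradient method first degrades and then improves as its noise grows. They concluded that strong privacy is not in tension with robustness. We determine how far such stability guarantees can be improved by any protocol. Consider convex Lipschitz losses in dimension $d$ and $n$ participants with $m$ samples each, up to $f$ of them Byzantine. Up to logarithmic factors, and under mild conditions on the parameters, the best uniform stability of an $(\varepsilon,\delta)$-locally private protocol with optimization error $\rho$ is
$$
\frac1{nm\rho}\left[1+\frac{f}{n\rho^2}\left(1+\sqrt{\frac d{1+\varepsilon}}+\frac d{m\varepsilon}\right)\right].
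$$
The lower bound covers fully interactive protocols with arbitrary noise, memory and aggregation. Privacy alone costs no stability, and the cost of robustness alone is dimension-free. Together they force a term proportional to $fd/\varepsilon$. At fixed accuracy, the tension is therefore greatest when privacy is strongest.

## 1 Introduction

A distributed learning system may have to protect participants from the server, and the model from the participants. Local differential privacy (LDP) addresses the first need and Byzantine robustness the second. Uniform stability, the largest change in expected loss caused by replacing one training sample, is a standard way to certify that the resulting model generalizes [9, 17].

**Related work.** Allouah et al. [1] proved a trilemma for optimization: LDP and robustness together create an error term that neither creates alone. Later work studies optimization under weaker assumptions or other trust models [2, 18, 22]. Cheu, Smith and Ullman [13] showed that non-interactive LDP protocols are vulnerable to manipulation, and that one-bit reports with public randomness limit the damage.

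Boudou et al. analyzed the stability of robust gradient descent without privacy [7] and with LDP [8]. For the algorithm Safe-DGD, they show in [8] that noise hurts stability under weak privacy. Under strong privacy, the generic $O(\varepsilon)$ bound for private algorithms [21] takes over. Their lower bound concerns one aggregation rule, SMEA, and its high-dimensional version requires $d\asymp n\asymp f$. Their improvement under strong privacy does not hold the optimization error fixed.

Trade-offs between stability and accuracy are known without attackers [11, 12]. We know of no earlier stability lower bound for all protocols that involves both $f$ and $\varepsilon$. This leaves open the following question: *how stable can a private, robust protocol be if it must also learn?*

**Contributions.** We answer this question up to logarithmic factors.

**(i) Upper bound.** A gradient method with sampled participants and sign-valued replies attains the rate in the abstract (Theorem 3.1). Its Byzantine term is smaller than the one in the bounds of [7, 8] by a factor of order at least $\sqrt{n/f}$.

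**(ii) Lower bound.** No protocol does better (Theorem 3.2). This is our main result. It shows that the trilemma extends to uniform stability, and that for some parameters no accurate protocol improves on the generic $O(\varepsilon)$ bound by more than logarithmic factors.

## 2 Preliminaries

**Problem setting.** There are $n$ participants, of whom at most $f<n/2$ are Byzantine. Put $\alpha=f/n$. Each participant $i$ in the honest set $\mathcal H$ holds records $\mathcal D_i=(z_{i1},\dots,z_{im})$. The parameter set $\Theta$ is the Euclidean unit ball of $\mathbb R^d$, and each loss $\ell(\cdot;z)$ is convex and $1$-Lipschitz on $\Theta$. For radius $R$ and Lipschitz constant $C$, all errors and stabilities scale by $CR$. The empirical risk is
$$
\widehat R(\theta)=\frac1{|\mathcal H|m}\sum_{i\in\mathcal H}\sum_{j=1}^m\ell(\theta;z_{ij}).
$$

**Protocols and attacks.** A protocol has an arbitrary finite number $T$ of steps. In each step the server sends a message to a participant of its choice, who replies. Every party may use its own independent coins and everything it has seen. We write $\Pi_t$ for the transcript after $t$ steps, and include the server's output $\theta\in\Theta$ in $\Pi_T$.

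An *attack* consists of a set of at most $f$ participants, fixed in advance, and a randomized rule that computes their replies from the transcript so far. As in [8], attackers thus read all communication. A broadcast round counts as $n$ steps, so they may also read earlier replies of the current round. This model includes Safe-DGD with any aggregation rule, with or without momentum.

**Definition 2.1.** Two honest datasets $\mathcal S,\mathcal S'$ are *neighbors* if they differ in one record. Let $\mathcal A$ be a protocol.

- It is *$\rho$-accurate* if $\mathbb E\widehat R(\theta)-\min_\Theta\widehat R\le\rho$ for all datasets and attacks.
- It is *$(\varepsilon,\delta)$-LDP* if $\mathbb P_{\mathcal S}(\Pi_T\in O)\le e^\varepsilon\,\mathbb P_{\mathcal S'}(\Pi_T\in O)+\delta$ for all neighbors, attacks and events $O$.
- Its *uniform stability* $\operatorname{stab}(\mathcal A)$ is the supremum of $\mathbb E_{\mathcal S}\,\ell(\theta;z)-\mathbb E_{\mathcal S'}\,\ell(\theta;z)$ over neighbors, records $z$ and attacks. The same attack is used in both runs.

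A dataset affects the transcript only through its owner's replies, so this notion of LDP agrees with the per-participant one in [8]. The expected generalization error is at most $\operatorname{stab}(\mathcal A)$ [7, 9].

**The sampled sign algorithm.** Extend each loss to $\mathbb R^d$ by $\inf_{\theta'\in\Theta}\{\ell(\theta';z)+\|\theta-\theta'\|\}$. As in [5], let $\ell_\beta$ be the Moreau envelope of this extension with parameter $\beta$. It is convex, $1$-Lipschitz, $1/\beta$-smooth and within $\beta/2$ of $\ell$.

> **Algorithm 1.** The parameters are $\beta\in(0,1]$, a number of bits $k\le d$ and a batch size $b\le m$. Set $\gamma=\beta k/d$, $K=\lceil d/(k\beta^2)\rceil$ and $\theta_1=0$. For $t=1,\dots,K$:
>
> 1. The server draws a uniform participant $i$, a uniform set $\mathcal B\subseteq[m]$ of size $b$, and independent $u_1,\dots,u_k\sim\mathcal N(0,I_d)$. It sends these and $\theta_t$ to $i$.
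> 2. If honest, $i$ computes $h=\frac1{2b}\sum_{j\in\mathcal B}\nabla\ell_\beta(\theta_t;z_{ij})$. It returns $\chi_l=\operatorname{sign}\big(\langle h,u_l\rangle+\sqrt{1-\|h\|^2}\,\xi_l\big)$ for $l\le k$, with fresh $\xi_l\sim\mathcal N(0,1)$. Malformed replies are read as all ones.
> 3. The server sets $X_t=\frac1k\sum_l\chi_lu_l$ and $\theta_{t+1}=\operatorname{Proj}_\Theta(\theta_t-\gamma X_t)$.
>
> The output is $\frac1K\sum_{t\le K}\theta_t$.

## 3 Optimal stability under privacy and Byzantine robustness

Write $x_*=\min\{x,\sqrt x\}$, $N=nmd$, and
$$
\Psi(\varepsilon)=1+\sqrt{\frac d{1+\varepsilon}}+\frac d{m\varepsilon}.
$$

**Upper bounds.** The following theorem is proved in Appendix A.

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\bar\varepsilon=\varepsilon/\ln(e/\delta)$ satisfy $m\bar\varepsilon_*\ge4$. Put $k=\min\{d,\lfloor m^2\bar\varepsilon_*^2/16\rfloor\}$ and $b=\lceil4\sqrt k/\bar\varepsilon_*\rceil$. Suppose that*
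$$
C_0\Big(\alpha+\sqrt{d/(nk)}\Big)\le\rho\le1 .
$$
*Then Algorithm 1 with $\beta=\rho/C_0$ is $(\varepsilon,\delta)$-LDP and $\rho$-accurate, and*
$$
\operatorname{stab}(\mathcal A)=O\left(\frac1{nm\rho}\Big(1+\frac\alpha{\rho^2}\Psi(\bar\varepsilon)\Big)\right).
$$
*This includes the non-private case $\varepsilon=\infty$, with $k=d$ and $b=1$.*

The accuracy condition reads $\rho\gtrsim\alpha+n^{-1/2}+\sqrt{d/n}/(m\bar\varepsilon_*)$. Under it, the Byzantine term above is $O(\alpha/\rho)$. The corresponding term in [8, Theorem 3.1] is at least of order $\gamma T\sqrt\alpha$. This is $\sqrt\alpha/\rho$ at the horizon $\gamma T\asymp1/\rho$ that gradient descent needs to reach error $\rho$.

**Lower bounds.** The following theorem is proved in Appendix B. The proof uses accuracy and privacy only in runs where everyone is honest.

**Theorem 3.2.** *There are absolute constants $c_1,C_1>0$ and, for each $d$, a convex, $1$-Lipschitz, $1$-smooth loss with the following property. Suppose that*
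$$
d\ge C_1\ln N,\qquad \frac1m\le\varepsilon\le d,\qquad \delta\le N^{-12},\qquad \max\{\alpha,n^{-1/2}\}\le\rho\le c_1 .
$$
*Then every $(\varepsilon,\delta)$-LDP, $\rho$-accurate protocol satisfies*
$$
\operatorname{stab}(\mathcal A)=\Omega\left(\frac1{nm\rho}\Big(1+\frac\alpha{\rho^2}\cdot\frac{\Psi(\varepsilon)}{\sqrt{\ln N}}\Big)\right).
$$

**Why the cross term is unavoidable.** As in [8], the attackers first guess one record and then steer the model according to their guess. The cross term is the product of a guessing advantage $\Psi(\varepsilon)/(nm\rho^2)$ and a steering power $\alpha/\rho$. Bounding these two factors separately does not suffice, because a protocol may commit participants to their data before much has leaked. We need a moment at which the leak has occurred and the steering power is intact.

Our instance has two kinds of participants. *Locators* hold weak evidence about a direction $w^*$. *Guards* hold exponentially long lists of penalized directions, so the correct output depends on how many lists contain $w^*$. We stop the protocol once the locators have leaked a prescribed amount. At that time $w^*$ is still hidden, and privacy has kept the guards from committing on more than a tiny fraction of all directions. Byzantine guards can therefore still choose whether their lists contain $w^*$.

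The stopping time must depend on the locators' hidden parameters, which would normally destroy their conditional independence. We preserve it by giving each locator its own exponential alarm threshold.

Several ingredients come from earlier work. The guessing statistic is of fingerprinting type [10, 14], and the information bound follows the Fisher information approach of [3, 4]. Encoding long lists in convex losses follows Feldman [15]. The nesting of the lists follows Boneh and Shaw [6].

**Corollary 3.3.** *Let $\delta=N^{-12}$ and assume the hypotheses of both theorems. For the worst-case loss, the best stability of a private, $\rho$-accurate protocol lies between $\Omega(S/\sqrt{\ln N})$ and $O(S\ln N)$, where*
$$
S=\frac1{nm\rho}\Big(1+\frac\alpha{\rho^2}\Psi(\varepsilon)\Big).
$$

This follows from $\Psi(\bar\varepsilon)\le\ln(e/\delta)\,\Psi(\varepsilon)$. The two theorems give the following trilemma.

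| Constraint | Best stability at error $\rho$ |
|---|---|
| Privacy only | $\Theta\big(\frac1{nm\rho}\big)$ |
| Robustness only | $O\big(\frac1{nm\rho}+\frac{\alpha}{nm\rho^3}\big)$ |
| Both, with $d\ge m^2\varepsilon_*^2$ | $\widetilde\Theta\big(\frac1{nm\rho}+\frac{\alpha}{nm\rho^3}\cdot\frac d{m\varepsilon}\big)$ |

The last rate has no transition at $\varepsilon\approx1$. It grows as $1/\varepsilon$ throughout the range of the corollary. This is consistent with the theorems of [8], whose decreasing branch lets the optimization error grow.

For an example within this range, take $\varepsilon\le1$, a small constant $\alpha$, $\rho=2C_0\alpha$ and $d=\lfloor\alpha^2n\lfloor m^2\bar\varepsilon^2/16\rfloor\rfloor$. Accurate private protocols exist, and each has stability $\widetilde\Omega(\varepsilon)$, matching the generic bound of [21]. Dropping either constraint permits stability $O(1/(nm))$.

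## 4 Conclusion

At fixed optimization error, local privacy and Byzantine robustness have a joint cost in uniform stability, which we have determined up to logarithmic factors. The upper bound also bounds the generalization error. The lower bound limits what uniform stability can certify, and does not assert an equally large generalization gap.

The ranges $\rho\ll n^{-1/2}$ and $\varepsilon\ll1/m$ are not covered. The attack also uses eavesdropping and unbounded computation, so encrypted channels or shared secrets, as in [2], may allow better guarantees.

## A Proof of Theorem 3.1

### A.1 Supporting lemmas

The appendices use two classical inequalities. Let $\mathcal N=\mathcal N(0,\sigma^2I_d)$ and let $\nu\ll\mathcal N$ be a probability measure. Talagrand's inequality [20] bounds the quadratic Wasserstein distance:
$$
W_2^2(\nu,\mathcal N)\le2\sigma^2\,\mathrm{KL}(\nu\|\mathcal N).\tag{1}
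$$
If the density is smooth and positive, Gross's inequality [16] states that
$$
\mathrm{KL}(\nu\|\mathcal N)\le\frac{\sigma^2}2\int\Big\|\nabla\ln\frac{d\nu}{d\mathcal N}\Big\|^2d\nu.\tag{2}
$$

**Lemma A.1.** *Let $X=\frac1k\sum_l\chi_lu_l$ be the update in one round. Write $X(h)$ when the reply is honest with vector $h$, where $\|h\|\le1/2$.*

*(i) $\mathbb EX(h)=\sqrt{2/\pi}\,h$.*

*(ii) There is a coupling with $\mathbb E\|X(h)-X(h')\|^2\le2\|h-h'\|^2$.*

*(iii) However the signs are chosen, $X$ can be coupled with $X^0\sim\mathcal N(0,I_d/k)$ so that $\mathbb E\|X-X^0\|^2\le2$. Hence $\|\mathbb EX\|\le\sqrt2$ and $\mathbb E\|X\|^2\le6d/k$.*

*(iv) Let $P,P'$ be the laws of $(u_l,\chi_l)_{l\le k}$ for vectors with $\|h-h'\|\le1/b$. Then $\mathrm{TV}(P,P')\le\sqrt k/b$. If $\lambda>1$ and $8k\lambda(\lambda-1)\le b^2$, then $\mathbb E_{P'}(dP/dP')^\lambda\le\sqrt2$.*

*Proof.* The variable $y=\langle h,u_l\rangle+\sqrt{1-\|h\|^2}\,\xi_l$ is standard normal. Gaussian regression gives $u_l=yh+M\xi$, where $M=(I-hh^\top)^{1/2}$ and $\xi\sim\mathcal N(0,I_d)$ is independent of $y$. So $\chi_lu_l$ has the law of $|y|h+M\xi$, which proves (i).

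Using the same $(y,\xi)$ for $h'$ gives mean squared distance $\|h-h'\|^2+\|M-M'\|_F^2$. Since $M,M'\succeq\frac{\sqrt3}2I$ and $M^2-M'^2=M(M-M')+(M-M')M'$,
$$
\sqrt3\,\|M-M'\|_F\le\|hh^\top-h'h'^\top\|_F\le\|h-h'\|.
$$
Averaging over $l$ proves (ii).

For each fixed sign vector, $\frac1k\sum_l\chi_lu_l\sim\mathcal N(0,I_d/k)$. A union bound over sign vectors shows that $X$ has density at most $2^k$ with respect to this law. By (1), $W_2^2\le2\ln2$, which proves (iii).

Put $\tilde h=h/\sqrt{1-\|h\|^2}$. This map is $2$-Lipschitz on $\|h\|\le1/2$, so $\Delta=\|\tilde h-\tilde h'\|\le2/b$. The pair $(u_l,\chi_l)$ is a function of $(u_l,\langle\tilde h,u_l\rangle+\xi_l)$. For the latter pair, the KL divergence is $\Delta^2/2$, and the $\lambda$-th moment of the likelihood ratio is
$$
\mathbb E\exp\big(\tfrac12\lambda(\lambda-1)\langle\tilde h-\tilde h',u_l\rangle^2\big)=\big(1-\lambda(\lambda-1)\Delta^2\big)^{-1/2}.
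$$
Data processing, Pinsker's inequality and $(1-\frac1{2k})^k\ge\frac12$ prove (iv). ∎

### A.2 Privacy, accuracy and stability

The hypotheses give $b\le m$, $K\le n$, $\alpha\le\beta$, $\gamma\le\beta$ and $1/\beta\le\gamma K\le2/\beta$.

**Privacy.** We use Rényi accounting [19] with $\lambda=1+1/\bar\varepsilon$. Then $8k\lambda(\lambda-1)\le16k/\bar\varepsilon_*^2\le b^2$. A round selects the differing record with probability $b/(nm)\le1/n$. By Lemma A.1(iv), given the past, the $\lambda$-th moment of that round's likelihood ratio is at most $1+1/(2n)$. The moment for the whole transcript is therefore at most $e$. By Markov's inequality, the likelihood ratio exceeds $e^\varepsilon$ with probability at most $e^{1-(\lambda-1)\varepsilon}=\delta$.

**Accuracy.** Let $\theta^*$ minimize $\widehat R$. Telescoping $\|\theta_t-\theta^*\|^2$ and using Lemma A.1(iii) gives
$$
\frac1K\sum_t\mathbb E\langle X_t,\theta_t-\theta^*\rangle\le\frac1{2\gamma K}+\frac{3\gamma d}k\le4\beta .
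$$
Let $\widehat R_\beta$ be the empirical risk for $\ell_\beta$. Given the past, the mean of $X_t$ is $\frac{|\mathcal H|}{n\sqrt{2\pi}}\nabla\widehat R_\beta(\theta_t)$ plus a vector of norm at most $\sqrt2\alpha$. Convexity gives optimization error $O(\beta+\alpha)=O(\beta)$. This is at most $\rho$ for large enough $C_0$.

**Stability.** Fix neighbors $\mathcal S,\mathcal S'$, an attack and a record $z$.

First, an honest round does not expand distances. Start it from two points $\theta,\theta'$ with the same batch, and let $g$ be the difference of the two average gradients. Under the coupling of Lemma A.1(ii), the next mean squared distance is at most
$$
\|\theta-\theta'\|^2-\sqrt{2/\pi}\,\gamma\langle\theta-\theta',g\rangle+\tfrac12\gamma^2\|g\|^2\le\|\theta-\theta'\|^2.\tag{3}
$$
Here we used co-coercivity, $\langle\theta-\theta',g\rangle\ge\beta\|g\|^2$, as in [17].

Given a transcript of $t$ rounds, let $V$ be the expected final loss at $z$ when the remaining rounds use $\mathcal S$ and the attack. Define $V^0$ in the same way, except that all later Byzantine replies are all ones. Such replies give updates with law $\mathcal N(0,I_d/k)$.

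The value $V^0$ depends only on $\theta_1,\dots,\theta_{t+1}$, and by (3) it is $1$-Lipschitz in $\theta_{t+1}$. To compare $V$ with $V^0$, couple the two continuations round by round, with the same participants and batches. Honest rounds do not increase the expected distance. A round is Byzantine with probability at most $\alpha$, and then adds at most $\sqrt2\gamma$ by Lemma A.1(iii). Hence
$$
|V-V^0|\le\sqrt2\,\gamma K\alpha .
$$

Consider the hybrid runs that use $\mathcal S'$ in the first $t$ rounds and $\mathcal S$ afterwards. Runs $t-1$ and $t$ differ only if round $t$ selects the differing record. In that case $\|h-h'\|\le1/b$. The mean of $V^0$ then changes by at most $\sqrt2\gamma/b$, and the mean of $V-V^0$ by at most $2\,\mathrm{TV}(P,P')\sup|V-V^0|$. Summing over $t$,
$$
\operatorname{stab}(\mathcal A)\le\frac{Kb}{nm}\Big(\frac{\sqrt2\gamma}b+2\sqrt2\,\gamma K\alpha\min\Big\{1,\frac{\sqrt k}b\Big\}\Big)
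=O\Big(\frac1{nm\beta}\Big(1+\frac\alpha{\beta^2}\cdot\frac dk\min\{b,\sqrt k\}\Big)\Big).
$$
If $k=d$, then $\min\{b,\sqrt k\}=O\big(1+\sqrt{d/(1+\bar\varepsilon)}\big)$. If $k<d$, then $k\ge m^2\bar\varepsilon_*^2/32$, so $\frac dk\min\{m,\sqrt k\}=O(d/(m\bar\varepsilon))$. This proves the theorem. ∎

## B Proof of Theorem 3.2

Let $a>0$ be a sufficiently small absolute constant, and take $C_1=1/a$ and $c_1=a^3$. Constants in $O(\cdot)$ do not depend on $a$. We may assume $\delta=N^{-12}$.

The first term follows from a standard argument (cf. [11]). Let $h=\lceil4\rho nm\rceil\le5\rho nm$ records have loss $-\theta_1$, and let the others have loss $0$. Accuracy forces $\mathbb E\theta_1\ge3/4$. Changing the sign of these $h$ losses forces $\mathbb E\theta_1\le-3/4$. Thus $\operatorname{stab}(\mathcal A)\ge3/(2h)$. These linear losses belong to the family defined below.

For the second term, assume $f\ge1$ and put
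$$
r=\frac\rho a,\qquad A=\frac{ad}{r^2},\qquad B=3\min\{\sqrt d,m\varepsilon_*\},\qquad s=\sqrt{2\varepsilon+2\ln(1/\delta)},\qquad J=\Big\lceil\frac r{a\alpha}\Big\rceil .
$$
Then $r\le a^2$, $1/a\le d\le aA$, $B^2\le A/2$, $s^2\le3d$ and $Jf\le n/2$.

### B.1 The instance

Let $\mathcal W=\{\pm1/\sqrt d\}^d$. A record is either a vector $x$ in the unit ball or a set $\mathcal T\subseteq\mathcal W$. Define
$$
\ell(\theta;x)=-\langle\theta,x\rangle,\qquad
\ell(\theta;\mathcal T)=\tfrac12\operatorname{dist}\big(\theta,\{\theta':\langle\theta',w\rangle\le\tfrac12\ \ \forall w\in\mathcal T\}\big)^2 .
$$
The set in the second loss is closed and convex and contains $0$. So both losses are convex, $1$-smooth and $1$-Lipschitz on $\Theta$.

The *guards* form $J$ disjoint groups of $f$ participants. The other participants are *locators*.

Draw $v\sim\mathcal N(0,r^2I_d)$ and put $w^*=\operatorname{sign}(v)/\sqrt d$. For each locator $i$, draw independent standard Gaussian vectors $\xi_i,\xi_i',\eta_{i1},\dots,\eta_{im}$. Its records are
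$$
x_{ij}=\operatorname{sign}(y_i+\xi_i'+\eta_{ij})/\sqrt d,\qquad\text{where } y_i=v+\xi_i .
$$

Put $L=e^{d/10}$ and $p=L2^{-d}$. Each guard independently gives every $w\in\mathcal W$ an independent *label*. Each of the labels $1,\dots,m$ has probability $p$, and label $0$ has the remaining probability. The guard's $j$-th record is the set of points with label at least $j$.

Let $\mathbb P_0$ be the law of this experiment when everyone follows the protocol. For $g\le J$, let $\mathbb P_g$ be $\mathbb P_0$ conditioned on all guards in the first $g$ groups giving $w^*$ the label $m$. This conditioning does not change the law of $v$ or of the locators' data.

**Lemma B.1.** *We have $\mathbb P_0(\langle\theta,w^*\rangle<0.7)=O(a)$ and $\mathbb P_J(\langle\theta,w^*\rangle>0.6)=O(a)$.*

*Proof.* Let $\bar x=\frac1{nm}\sum_{i,j}x_{ij}$, summed over locators. Given $v$, the locators are independent, and the $l$-th coordinate of $\sqrt d\,x_{ij}$ has mean $\sqrt{2/(3\pi)}\,v_l+O(|v_l|^3)$. So for a constant $\mu\in[1/5,1/2]$,
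$$
\mathbb E\big\|\bar x-\mu v/\sqrt d\big\|=O(n^{-1/2}+r^3)=O(ar).
$$

Under $\mathbb P_0$, compare $\theta$ with $\hat v=v/\|v\|$. By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of $\mathcal W$ satisfies $\langle\hat v,w\rangle>1/2$. The guards' losses therefore vanish at $\hat v$, except with probability $nmLe^{-d/8}\le\rho$. They are nonnegative at $\theta$, so accuracy gives
$$
\mathbb E_0\Big[\frac{\|v\|}{\sqrt d}\big(1-\langle\theta,\hat v\rangle\big)\Big]=O(ar).
$$
By Chebyshev's inequality, $\|v\|\ge r\sqrt d/2$ and $\langle\hat v,w^*\rangle\ge3/4$ with probability $1-O(1/d)$, because $\sqrt{2/\pi}>3/4$. Since $\|\theta-\hat v\|^2\le2(1-\langle\theta,\hat v\rangle)$, Markov's inequality gives $\|\theta-\hat v\|\le0.05$ with probability $1-O(a)$. This proves the first claim.

Under $\mathbb P_J$, every record of every guard contains $w^*$. Comparing with $\widehat R(0)=0$ gives
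$$
\frac{Jf}{2n}\,\mathbb E_J\big(\langle\theta,w^*\rangle-\tfrac12\big)_+^2\le\rho+\mathbb E\|\bar x\|=O(r).
$$
The second claim follows because $Jf/n\ge r/a$. ∎

### B.2 Measuring the leak

We use two general facts.

*Factorization.* The instance has finitely many possible datasets. Each reply therefore has a bounded density with respect to the average of its conditional laws over these datasets. Given all data, $\Pi_t$ has density $\prod_ip_i(\Pi_t\mid\mathcal D_i)$ with respect to a measure that does not depend on the data. The factor $p_i$ changes only when $i$ replies. In particular, conditioning on a transcript preserves independence between participants.

*Resampling.* Suppose that a variable $U$ affects only one record once the other variables are fixed. Compare the real experiment with one in which the protocol is run on a conditionally independent copy of $U$. By LDP, the probability of any event in either experiment is at most $e^\varepsilon$ times its probability in the other, plus $\delta$.

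Give each locator an independent exponential threshold $\zeta_i$ with mean $A$. Let $\mathcal F_t$ be generated by $v$, all $y_i$, all $\zeta_i$ and $\Pi_t$. With the transcript held fixed, let $q_i(t,y)$ be the average of $p_i(\Pi_t\mid\mathcal D_i)$ over $\mathcal D_i$ given $y_i=y$. Shifting $y$ is equivalent to shifting $\xi_i'$, and also to shifting all the $\eta_{ij}$ together. Hence, under every $\mathbb P_g$,
$$
G_i(t):=\nabla_y\ln q_i(t,y_i)=\mathbb E[\xi_i'\mid\mathcal F_t]=\sum_j\mathbb E[\eta_{ij}\mid\mathcal F_t].\tag{4}
$$
Each $G_i$ is a martingale starting at $0$ and is determined by $y_i$ and the transcript. At most one of these martingales moves in each step. Define
$$
c_i(t)=\min\Big\{B^2,\max_{t'\le t}\|G_i(t')\|^2\Big\},\qquad c(t)=\sum_ic_i(t).
$$
Let $\tau$ be the first time at which some locator raises an *alarm*, meaning $c_i(t)>\zeta_i$. Set $\tau=T$ if there is no alarm. The set $I=\{i:c_i(\tau)>\zeta_i\}$ has at most one element. Put
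$$
Z=(\Pi_\tau,I),\qquad F=\sum_i\|G_i(\tau)\|^2 .
$$
Until Section B.4, all probabilities refer to $\mathbb P_0$.

**Lemma B.2.** *Outside an event $\mathcal E$ of probability $O(N^{-4})$, we have $\|G_i(t)\|\le B$ and $|\langle G_i(\tau),\eta_{ij}\rangle|\le Bs$ for all $i,j,t$.*

*Proof.* By (4), $\exp(\|G_i(t)\|^2/4)$ is a submartingale with mean at most $2^{d/2}$. So $\max_t\|G_i(t)\|>3\sqrt d$ has probability at most $e^{-d}$.

Let $\nu$ be an $\mathcal F_T$-measurable vector of norm $0$ or $1$. Put $\varpi=\mathbb P(\nu\ne0)$ and $X=\langle\nu,\eta_{ij}\rangle$, and let $\bar\Phi$ be the standard normal tail. Resampling $\eta_{ij}$ gives, for $x>0$,
$$
\mathbb P(X>x)\le\varpi\min\{1,e^\varepsilon\bar\Phi(x)\}+\delta,\qquad
\mathbb P(X<-x)\ge e^{-\varepsilon}\varpi\bar\Phi(x)-\delta .
$$
Integrate these bounds up to $\sqrt{d/\delta}$, and use $\mathbb P(X>x)\le d/x^2$ beyond that point. This yields
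$$
\mathbb EX\le2\varepsilon_*\varpi+3\sqrt{d\delta}.
$$
For $\varepsilon\le1$ we used $(e^\varepsilon-e^{-\varepsilon})\int_0^\infty\bar\Phi\le\varepsilon$. For $\varepsilon>1$ we used $\int_0^\infty\min\{1,e^\varepsilon\bar\Phi\}\le\sqrt{2\varepsilon}+1/\sqrt{2\pi}\le2\sqrt\varepsilon$.

Take $\nu$ to be the direction of $\mathbb E[\eta_{ij}\mid\mathcal F_t]$ at the first time its norm exceeds $3\varepsilon_*$, and $0$ if there is no such time. Then $\mathbb EX\ge3\varepsilon_*\varpi$, so $\varpi\le3m\sqrt{d\delta}$. By a union bound and (4), all $\|G_i(t)\|$ are at most $3m\varepsilon_*$, except with probability $3N^{-4}$.

Finally, take $\nu$ to be the direction of $G_i(\tau)$. Resampling gives $\mathbb P(|X|>s)\le e^{\varepsilon-s^2/2}+\delta=2\delta$. A union bound finishes the proof. ∎

The next lemma shows that at time $\tau$ the locators have leaked a substantial amount, while $w^*$ is still hidden.

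**Lemma B.3.**

*(i) $\mathbb EF^2=O(A^2)$.*

*(ii) If $E\subseteq\mathcal W$ is determined by $Z$ and $|E|\le e^{-d/50}2^d$, then $\mathbb P(w^*\in E)=O(a)$.*

*(iii) $\mathbb EF\ge A/8$.*

*Proof.* (i) Given everything except the thresholds, the probability of no alarm by time $t$ is $e^{-c(t)/A}$. Hence $\mathbb P(c(\tau-1)>x)\le e^{-x/A}$. Since $c(\tau)\le c(\tau-1)+B^2$, we get $\mathbb Ec(\tau)^4=O(A^4)$.

Outside $\mathcal E$ we have $F\le c(\tau)$. By (4) and Jensen's inequality, $\mathbb EF^4=O(N^4)$. Cauchy–Schwarz then gives $\mathbb E[F^2\mathbf 1_{\mathcal E}]=O(1)$.

(ii) Fix a value of $Z$. Given the transcript, the event that $\tau$ and $I$ take these values imposes one condition on each threshold. The probability of the condition on $\zeta_i$ is
$$
\omega_i(y_i)=\begin{cases}e^{-c_i(\tau)/A},&i\notin I,\\ e^{-c_i(\tau-1)/A}-e^{-c_i(\tau)/A},&i\in I.\end{cases}
$$
Thus, given $(Z,v)$, the $\xi_i$ are independent. The density of $\xi_i$ with respect to $\mathcal N(0,I_d)$ is proportional to $q_i(\tau,v+\xi)\,\omega_i(v+\xi)$. The likelihood of $v$ is proportional to the product of the normalizing constants. Its logarithmic gradient is therefore $\sum_iS_i$, where $S_i=\mathbb E[\xi_i\mid Z,v]$.

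Conditional independence gives $\mathbb E\langle S_i,S_{i'}\rangle=\mathbb E\langle\xi_i,\xi_{i'}\rangle=0$ for $i\ne i'$. Applying (2) to the posterior of $v$ bounds the mutual information:
$$
\mathrm{MI}(v;Z)\le\frac{r^2}2\sum_i\mathbb E\|S_i\|^2.\tag{5}
$$

Let $\xi^*=\max_i\|\xi_i\|$. Since $\ln n\le d$, we have $\mathbb E(\xi^*)^4=O(d^2)$. The index in $I$, if any, contributes at most $\mathbb E(\xi^*)^2=O(d)$ to the sum in (5).

For $i\notin I$, Gaussian integration by parts applied to $q_i$ gives $\mathbb E[(\xi_i-G_i(\tau))/\omega_i\mid Z,v]=0$. Therefore
$$
S_i=\mathbb E\big[G_i(\tau)/\omega_i-\xi_i(1/\omega_i-1)\ \big|\ Z,v\big].
$$
As $c_i\le A/2$, we have $1/\omega_i\le2$ and $0\le1/\omega_i-1\le2c_i(\tau)/A$. By Jensen's inequality, Cauchy–Schwarz and the bounds in (i),
$$
\sum_i\mathbb E\|S_i\|^2\le O(d)+8\,\mathbb EF+8\,\mathbb E\big[(\xi^*)^2c(\tau)^2/A^2\big]=O(A).
$$
So $\mathrm{MI}(v;Z)=O(r^2A)=O(ad)$. The point $w^*$ is uniform on $\mathcal W$, and Fano's inequality gives $\mathbb P(w^*\in E)\,d/50\le\mathrm{MI}(v;Z)+\ln2$. This proves (ii).

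(iii) If $I=\emptyset$, then $Z$ contains $\theta$. The set $\{w:\langle\theta,w\rangle\ge0.7\}$ has size at most $e^{-d/8}2^d$. By (ii) and Lemma B.1, $\mathbb P(I=\emptyset)=O(a)\le1/2$.

Condition again on everything except the thresholds. Given no earlier alarm, an alarm occurs at step $t$ with probability at most $(c(t)-c(t-1))/A$. Summing over $t$ and applying Doob's $L^2$ inequality to each stopped $G_i$ gives
$$
\tfrac12\le\mathbb P(I\ne\emptyset)\le\mathbb Ec(\tau)/A\le4\,\mathbb EF/A .\qquad∎
$$

### B.3 The guards are not yet committed

Let $\mathcal G$ be generated by $\mathcal F_\tau$ and all the locators' variables. By factorization, the label vectors of different guards are independent given $\mathcal G$, and their conditional laws depend only on $\Pi_\tau$. For a guard $i$, define
$$
\Lambda_i(w)=p^{-1}\,\mathbb P(i\text{ gives }w\text{ the label }m\mid\mathcal G).
$$
Let $\Gamma$ be the event that $\Lambda_i(w^*)\ge1-\frac1{2n}$ for every guard $i$.

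**Lemma B.4.** *$\mathbb P(\Gamma)=1-O(a)$.*

*Proof.* Fix a guard $i$. Let $E_i=\{w:\Lambda_i(w)<1-\frac1{2n}\}$, and let $M_j$ count the points of $E_i$ with label $j$.

For $1\le j\le m$, let $U_j$ be the set of points with label $j-1$ or $j$. Given $U_j$ and the labels outside it, the labels inside it are independent and affect only record $j$. If the protocol is run on a resampled copy of these labels, then $E_i$ is conditionally independent of the original ones.

For $j\ge2$ the two labels are equally likely. For $j=1$, label $1$ has probability at least $p$. Hoeffding's inequality, the Chernoff lower tail and resampling therefore give
$$
\mathbb P\big(M_j<M_{j-1}-s\sqrt{|U_j|}\big)\le2\delta\quad(j\ge2),\qquad
\mathbb P\big(M_1<p|E_i\cap U_1|-s\sqrt L\big)\le2\delta .
$$
By Chebyshev's inequality, each nonzero label is used at most $2L$ times, except with probability $1/L\le\delta$. Also $2mLp\le1$. So, with probability $1-O(m\delta)$,
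$$
M_m\ge p|E_i|-2ms\sqrt L.\tag{6}
$$

On the other hand, $\mathbb E[M_m\mid\mathcal G]\le(1-\frac1{2n})p|E_i|$ by the definition of $E_i$. If $p|E_i|\ge8nms\sqrt L$, then (6) implies $M_m\ge(1-\frac1{4n})p|E_i|$. In that case Markov's inequality shows that (6) fails with conditional probability at least $\frac1{4n}$. Hence
$$
\mathbb P\big(p|E_i|\ge8nms\sqrt L\big)=O(nm\delta).
$$
With probability $1-O(n^2m\delta)$, the union of the sets $E_i$ thus occupies at most a fraction $8n^2ms/\sqrt L\le e^{-d/50}$ of $\mathcal W$. Apply Lemma B.3(ii) to this union, replaced by $\emptyset$ when it is larger. ∎

### B.4 The attack

On $\mathcal G$, the density of $\mathbb P_g$ with respect to $\mathbb P_0$ is $\lambda_g=\prod_i\Lambda_i(w^*)$, where $i$ ranges over the first $g$ groups. On $\Gamma$ we have $\lambda_g\ge1/2$. Put
$$
V_g=\mathbb E_g[\langle\theta,w^*\rangle\mid\mathcal G],
$$
and let $\psi_i(\eta)$ be $\langle G_i(\tau),\eta\rangle/(Bs)$ clipped to $[-1,1]$.

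**Lemma B.5.** *For every group $g$ and every locator record $(i,j)$,*
$$
\big|\mathbb E_0[\mathbf 1_\Gamma\,\psi_i(\eta_{ij})(V_g-V_{g-1})]\big|\le4\operatorname{stab}(\mathcal A).
$$

*Proof.* Group $g$ will be Byzantine. Before the run, draw all variables of the instance and all thresholds according to $\mathbb P_{g-1}$, except that $\eta_{ij}$ is replaced by two independent copies $\eta^+,\eta^-$. Each outcome of this draw fixes neighboring honest datasets $\mathcal S^+,\mathcal S^-$, the test record $x=w^*$, and two attacks, which we now describe.

The attackers follow the protocol until time $\tau$. They then *switch* with probability $\pi_+$ in the first attack and $\pi_-$ in the second, where
$$
\pi_\pm=\mathbf 1_\Gamma\Big(\frac12\pm\frac{\psi_i(\eta^+)-\psi_i(\eta^-)}{8\lambda_{g-1}}\Big)\in[0,1].
$$
To switch, each attacker redraws its labels from their conditional law given $\Pi_\tau$ and given that $w^*$ has label $m$. This law exists on $\Gamma$. Afterwards, each attacker replies according to the honest conditional law given its current dataset and the transcript.

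The quantities $\tau,\Gamma,\lambda_{g-1}$ and $\psi_i$ are computed from the transcript and the initial draw. So these are legal attacks, and neither is told which of $\mathcal S^\pm$ is in use.

Run either attack on $\mathcal S^\sigma$, where $\sigma$ is a uniform sign. Applying the definition of stability to each outcome of the initial draw gives
$$
\big|\mathbb E[\sigma\langle\theta,w^*\rangle]\big|\le\tfrac12\operatorname{stab}(\mathcal A).
$$
Up to time $\tau$, this experiment has law $\mathbb P_{g-1}$ with $\eta_{ij}=\eta^\sigma$, and the pair $(\sigma,\eta^{-\sigma})$ is independent of it. Given $\mathcal G$, the guards' labels have their $\mathbb P_g$-conditional law after a switch, and their $\mathbb P_{g-1}$-conditional law otherwise. Therefore
$$
\mathbb E[\sigma\langle\theta,w^*\rangle]=\mathbb E_{g-1}\big[\sigma\big(V_{g-1}+\pi_\pm(V_g-V_{g-1})\big)\big].
$$
Subtract the identities for the two attacks. The factor $1/\lambda_{g-1}$ changes the measure to $\mathbb P_0$, and we obtain
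$$
\tfrac14\Big|\mathbb E_0\big[\mathbf 1_\Gamma\big(\psi_i(\eta_{ij})-\psi_i(\eta^{-\sigma})\big)(V_g-V_{g-1})\big]\Big|\le\operatorname{stab}(\mathcal A).
$$
The term with $\eta^{-\sigma}$ vanishes, because $\psi_i$ is odd and $\eta^{-\sigma}$ is symmetric and independent of $\mathcal G$. ∎

### B.5 Consequence for the lower bound

Let $Y=\sum_{i,j}\langle G_i(\tau),\eta_{ij}\rangle$. Sum Lemma B.5 over $g,i,j$, so that the differences $V_g-V_{g-1}$ telescope. Clipping occurs only on $\mathcal E$, and each term of $Y$ has $L^2$ norm $O(d)$. Removing the clipping thus costs $O(nmd)\sqrt{\mathbb P_0(\mathcal E)}=O(1)$. Hence
$$
\mathbb E_0[\mathbf 1_\Gamma Y(V_0-V_J)]\le4JnmBs\operatorname{stab}(\mathcal A)+O(1).\tag{7}
$$

It remains to bound the left side from below. Let $Q_g$ be the measure with density $\mathbf 1_\Gamma/\lambda_g$ with respect to $\mathbb P_g$. This density is $\mathcal F_\tau$-measurable and at most $2$. On $\mathcal G$, the measure $Q_g$ agrees with $\mathbb P_0$ restricted to $\Gamma$. Conditioning on $\mathcal F_T$ and using (4),
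$$
\mathbb E_0[\mathbf 1_\Gamma YV_g]=\int Y\langle\theta,w^*\rangle\,dQ_g=\int\Big(F+\sum_iD_i\Big)\langle\theta,w^*\rangle\,dQ_g,
$$
where $D_i=\langle G_i(\tau),G_i(T)-G_i(\tau)\rangle$.

No two of the martingales $G_i$ move in the same step, so the $D_i$ are orthogonal given $\mathcal F_\tau$. By (4) and Jensen's inequality, $\max_i\|G_i(T)-G_i(\tau)\|$ has fourth moment $O(d^2)$ under $\mathbb P_g$. Cauchy–Schwarz and Lemma B.3(i) give
$$
\int\Big(\sum_iD_i\Big)^2dQ_g\le\int F\max_i\|G_i(T)-G_i(\tau)\|^2\,dQ_g=O(Ad)=O(aA^2).
$$
So the terms $D_i$ contribute $O(\sqrt a\,A)$ in total.

By Lemma B.3(i) again, an event of $Q_g$-measure $O(a)$ contributes $O(\sqrt a\,A)$ to $\int F\,dQ_g$. Lemma B.1 now gives
$$
\mathbb E_0[\mathbf 1_\Gamma Y(V_0-V_J)]\ge(0.7-0.6)\,\mathbb E_0[\mathbf 1_\Gamma F]-O(\sqrt a\,A)\ge\frac A{80}-O(\sqrt a\,A),
$$
where the last step uses Lemmas B.3 and B.4.

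Fix $a$ small enough that the right side exceeds the $O(1)$ term of (7) by at least $A/100$. Since $J\le2r/(a\alpha)$,
$$
\operatorname{stab}(\mathcal A)\ge\frac A{400\,JnmBs}=\Omega\Big(\frac\alpha{nm\rho^3}\cdot\frac d{Bs}\Big).
$$
Finally, $s=O\big(\sqrt{(1+\varepsilon)\ln N}\big)$ and $d/B\ge\frac16\big(\sqrt d+d/(m\varepsilon_*)\big)$. Using $\varepsilon_*\sqrt{1+\varepsilon}\le\sqrt2\,\varepsilon$ and $\varepsilon\le d$, we get $d/(Bs)=\Omega\big(\Psi(\varepsilon)/\sqrt{\ln N}\big)$. Together with the first term, this proves the theorem. ∎
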